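# How Many Networks Fit the Same Panel? Identified Sets and a Sharp Sparsity Threshold under Common Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel data are now used to recover social networks that are never observed. We ask how many networks can fit the same panel in the linear social interactions model of de Paula, Rasul and Souza (2025), with $N\ge4$ individuals and a row-normalized interaction matrix. Without common shocks, and under their assumptions, the answer is at most $N-2$. This bound is attained for every such $N$, so their global identification theorem is false as stated. With common shocks that may be correlated with the covariates, no structure is even locally identified. We give the identified set in closed form. It has two dimensions and contains every value of the endogenous effect in $(-1,1)$, even when links must be non-negative. Sparsity restores identification at an exact threshold. Suppose that links are non-negative, that each individual directly influences at most $d$ others, where $3\le d\le N-2$, and that someone influences more than $d$ others directly or indirectly. Then all such structures are identified under common shocks if and only if $N>d^2+d$.

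*JEL Classification: C31, C33, D85.*

## 1 Introduction

The effect of a policy on a group depends on who responds to whom, and this is seldom recorded. One remedy is to follow the same individuals over time and infer their ties from how each one's outcome moves with the others' characteristics. De Paula, Rasul and Souza (2025), henceforth DRS, develop this approach for the model

$$y_{it}=\rho_0\sum_{j=1}^N W_{0,ij}y_{jt}+\beta_0x_{it}+\gamma_0\sum_{j=1}^N W_{0,ij}x_{jt}+\alpha_i+\alpha_t+\epsilon_{it}.\tag{1}$$

Here $W_0$ is the unknown network, $\rho_0$ and $\gamma_0$ are the endogenous and exogenous social effects, $\alpha_i$ is an individual effect and $\alpha_t$ is a common shock. DRS state that all parameters are globally identified under a mild asymmetry condition and a sign restriction. They also state that this survives common shocks when the network is non-negative, irreducible and row-normalized. In their account, sparsity helps estimation but plays no part in identification.

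We ask how many networks can generate the same panel, and give three answers.

First, without common shocks and under the assumptions of DRS, the largest possible number is exactly $N-2$ (Theorem 1). Four individuals are enough for a purely endogenous effect on one network to be indistinguishable from a purely exogenous effect on another.

Second, with common shocks there is always a continuum of equivalent structures (Theorem 2). The social effects $(\rho,\gamma)$ serve as coordinates on the identified set: a researcher can choose them from an open region and then compute a network that fits the data exactly. This is the specification that DRS use in their simulations and application.

Third, sparsity restores identification, and we determine how much is needed (Theorem 3). For non-negative, strongly connected networks in which nobody directly influences more than $d$ others, with $3\le d\le N-2$, identification is guaranteed exactly when $N>d^2+d$. This requires no knowledge of which links are absent, no asymmetry condition and no sign restriction on the social effects. Theorem 4 gives a related condition that involves no degree bound.

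Our results belong to the literature that begins with the reflection problem of Manski (1993). For a known network, Bramoullé, Djebbari and Fortin (2009) characterize identification and show that, with network fixed effects, a diameter of at least three suffices. Kelejian, Prucha and Yuzefovich (2006) and Martellosio (2022) study failures caused by combining fixed effects with particular known networks, such as those with equal weights. With an unknown network, the failure in Theorem 2 occurs at every parameter value.

For networks that are not fully observed, Blume et al. (2015) use pairs known to be unconnected, and Manresa (2016) uses sparsity in a model without endogenous effects. Boot and Juodis (2026) test for peer effects, allowing for time effects, without recovering the network. The closest precedent for Theorem 3 is Rose (2018), who treats sparsity as exclusion restrictions of unknown location and obtains identification for suitably connected networks. We borrow his observation that two sparse candidates must share a zero. To our knowledge, the sharp count, the identified set under common shocks and the exact threshold are new.

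We also draw on algebraic graph theory. Theorem 1 concerns matrices whose resolvent has a constant diagonal at finitely many points. Graphs for which this holds at every point are the walk-regular graphs of Godsil and McKay (1980). Kloster, Král' and Sullivan (2018) construct isolated coincidences for the matrix exponential. The examples in Theorem 3 build on the digraphs of Kautz (1968), and its boundary case uses arguments of Bridges and Ryser (1969) and Bridges and Toueg (1980), which we reproduce.

Section 2 states the results, Section 3 discusses their use, and Section 4 concludes. Proofs are in the Appendix.

## 2 Identification

### 2.1 Setup

Let $N\ge4$, let $\iota$ be the vector of ones, and put $J=\iota\iota^\top$ and $H=J/N$. The complete network with equal weights is $K=(J-I)/(N-1)$. A *structure* is $\theta=(W,\rho,\beta,\gamma)$. The parameter space $\Theta$ consists of the structures that satisfy the following assumptions, numbered as in DRS.

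- **(A1)** $W_{ii}=0$ for all $i$.
- **(A2)** $|\rho|<1$, and $\sum_j|\rho W_{ij}|<1$ for all $i$.
- **(A3)** $\kappa\equiv\rho\beta+\gamma\ne0$.
- **(A4′)** $W\iota=\iota$.

DRS also place a fixed bound on $\|W\|$, which we omit. Their asymmetry condition is imposed only where we say so.

- **(A5)** The diagonal of $W^2$ is not constant.

A structure is *non-negative* if $W\ge0$. In that case, $W_{ij}>0$ is a *link* by which $j$ directly influences $i$. Individual $j$ *reaches* $i$ if $(W^r)_{ij}>0$ for some $r\ge1$. The network is *irreducible*, or strongly connected, if everyone reaches everyone else.

The reduced-form coefficient of $y_t$ on $x_t$ is

$$\Pi(\theta)=(I-\rho W)^{-1}(\beta I+\gamma W)=\beta I+\kappa\sum_{r\ge1}\rho^{r-1}W^r.\tag{2}$$

As in DRS, the errors have mean zero given the covariates, their covariance is unrestricted, and the covariates have full-rank variation. The fixed effects may depend on the covariates in any way. Without common shocks, the data then reveal $\Pi_0=\Pi(\theta_0)$. With common shocks, they reveal $(I-H)\Pi_0$. We call $\theta$ and $\theta'$ *equivalent under common shocks* if

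$$(I-H)\Pi(\theta)=(I-H)\Pi(\theta'),$$

that is, if $\Pi(\theta')=\Pi(\theta)+\iota v^\top$ for some vector $v$.

No other feature of the data separates such structures. To see this, premultiply the individual effects and errors of $\theta$ by $(I-\rho'W')(I-\rho W)^{-1}$, and set $\alpha_t'=(1-\rho')\{\alpha_t/(1-\rho)-v^\top x_t\}$. Then $\theta'$ generates exactly the same panel as $\theta$.

**Example 1.** Let

$$W_0=\begin{pmatrix}0&1/3&2/3&0\\1/3&0&2/3&0\\0&0&0&1\\1/2&1/2&0&0\end{pmatrix},\qquad W=\frac1{22}\begin{pmatrix}0&6&12&4\\6&0&12&4\\3&3&0&16\\9&9&4&0\end{pmatrix}.$$

Direct multiplication gives

$$\left(I-\tfrac13W_0\right)^{-1}=\tfrac{36}{35}I+\tfrac{33}{70}W.$$

So $(W_0,\frac13,1,0)$ and $(W,0,\frac{36}{35},\frac{33}{70})$ have the same reduced form. The first has no exogenous effect, and the second has no endogenous effect. Both are non-negative and irreducible, with $\kappa>0$. Both satisfy (A5), since the diagonals of $W_0^2$ and $W^2$ are $(1,1,0,0)/9$ and $(108,108,136,136)/484$.

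### 2.2 Main Identification Results

We begin with the model without common shocks.

**Theorem 1.**

*(i) If $\theta_0\in\Theta$ satisfies (A5), then at most $N-2$ structures in $\Theta$, including $\theta_0$, have reduced form $\Pi_0$.*

*(ii) For every $N\ge4$ and every $(\rho_0,\beta_0,\gamma_0)$ with $0<\rho_0<1$ and $\kappa_0\neq0$, there is a $W_0$ for which there are exactly $N-2$ such structures. Their networks are distinct, have positive off-diagonal entries and satisfy (A5). All of them have $0<\rho<1$ and the same sign of $\kappa$.*

Part (ii) contradicts Theorem 2 and Corollaries 2–4 of DRS. Their proof applies a result stating that a proper, locally invertible map has a constant number of preimages. A full-rank Jacobian makes $\Pi$ locally injective. It does not make $\Pi$ locally invertible onto its image, because the image has lower dimension than the surrounding space and can cross itself. Their local identification theorem for the model without common shocks is unaffected.

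The networks in part (ii) are special, but the next result applies to every network. For a matrix $X$ with constant row sums, let $\bar X$ be the restriction of $(I-H)X$ to the $(N-1)$-dimensional space $\{v:\iota^\top v=0\}$. Under common shocks, the data reveal $\bar\Pi_0$.

Given $|\rho|<1$ and $\gamma\in\mathbb R$, put $D=\rho\bar\Pi_0+\gamma I$. Call $(\rho,\gamma)$ *regular* if $D$ is invertible and $\operatorname{tr}D^{-1}\neq0$. For a regular pair, define the structure $\theta(\rho,\gamma)$ by

$$\beta=\frac{1+\operatorname{tr}(\bar\Pi_0D^{-1})}{\operatorname{tr}D^{-1}},\qquad X=(\bar\Pi_0-\beta I)D^{-1}(I-H),\qquad W_{ij}=X_{ij}-X_{jj}.\tag{3}$$

**Theorem 2.** *Let $\theta_0\in\Theta$.*

*(i) The structures in $\Theta$ that are equivalent to $\theta_0$ under common shocks are exactly the $\theta(\rho,\gamma)$ that satisfy (A2). They include one for every $(\rho,\gamma)$ near $(\rho_0,\gamma_0)$, so $\theta_0$ is not locally identified.*

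*(ii) There is a constant $\gamma^*$ such that, whenever $|\rho|<1$ and $|\gamma|>\gamma^*$, the structure $\theta(\rho,\gamma)$ is defined, lies in $\Theta$ and has positive off-diagonal weights. Its $\kappa$ has the sign of $\gamma$. If $\theta_0$ satisfies (A5), then, for all but finitely many $\rho$, so does $\theta(\rho,\gamma)$ for all large $|\gamma|$.*

*(iii) A non-negative $\theta_0$ is not locally identified among non-negative structures either.*

One direction of this failure is easy to describe. Mix the true network with the complete one:

$$W_\tau=(1-\tau)W_0+\tau K.\tag{4}$$

The added links transmit a population average, which the common shock absorbs, and an own term, which rescales the coefficients.

Theorem 2 contradicts Proposition 1 of DRS, which states that $(I-H)\Pi_0$ determines $\Pi_0$. Among the structures in part (ii), the row sum of $\Pi$, namely $(\beta+\gamma)/(1-\rho)$, is unbounded in both directions. The proof in DRS recovers the missing eigenvector components from equations that contain the unknown $\Pi_0$ itself.

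An additional restriction is therefore needed. Fix an integer $d$ and consider the following two conditions.

- **(S1)** $W\ge0$, and each column of $W$ has at most $d$ non-zero entries.
- **(S2)** Some individual reaches more than $d$ others.

Condition (S2) holds for every irreducible network with $N\ge d+2$.

**Theorem 3.** *Let $3\le d\le N-2$.*

*(i) Suppose $N>d^2+d$. If $\theta_0\in\Theta$ satisfies (S1) and (S2), then no other structure in $\Theta$ satisfying (S1) is equivalent to it under common shocks.*

*(ii) Suppose $N\le d^2+d$. There is an irreducible network $W_0$ satisfying (S1) and (S2) with the following property. For any $\theta_0\in\Theta$ with this network, every $\rho\in(-1,1)$ occurs in a structure in $\Theta$ that has the same network and is equivalent to $\theta_0$ under common shocks.*

*(iii) If $N=d^2-d$, there are two structures in $\Theta$, equivalent under common shocks, whose networks are irreducible, satisfy (S1) and (S2), and have different sets of links.*

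The number $d^2+d$ is the largest number of others whom an individual can reach in two steps. Part (iii) shows that the threshold has the same leading term if only the set of links is of interest.

Adding (A5) would lower the threshold by at most one, because the example in part (ii) satisfies (A5) at $N=d^2+d-1$. Condition (S2) cannot be dropped, as disjoint copies of Example 1 show. Finally, structures with the same reduced form are equivalent under common shocks, so part (i) also applies to the model without them.

### 2.3 Extensions

#### 2.3.1 Networks without a Degree Bound

The next result says that, under a sign or zero restriction, two equivalent irreducible networks must together connect every pair within two steps. It is a counterpart, for unknown networks, of the diameter condition of Bramoullé, Djebbari and Fortin (2009).

**Theorem 4.** *Let $\theta\ne\theta'$ be non-negative structures in $\Theta$ with irreducible networks, equivalent under common shocks. Suppose either that $\kappa\kappa'>0$, or that every column of $W+W'$ has an off-diagonal zero. Then at least one of*

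$$(I+W)(I+W')\qquad\text{and}\qquad(I+W')(I+W)$$

*has only positive entries.*

This yields an uncertainty principle in the spirit of Donoho and Stark (1989).

**Corollary 1.** *Let $\theta_0\in\Theta$ have a non-negative, irreducible network with at most $d$ links in each row and each column. Consider any other non-negative structure in $\Theta$ with an irreducible network and the same sign of $\kappa$. If it is equivalent to $\theta_0$ under common shocks, it has at least $N^2/(d+1)-N$ links. In particular, if $N>(d+1)^2$, it has strictly more links than $W_0$.*

#### 2.3.2 Multivariate Covariates

Further covariates acting through the same network do not shrink these identified sets. By (2), if the first covariate satisfies (A3), the reduced form of covariate $k$ is $\Pi_k=s_kI+t_k\Pi_1$ for some scalars $s_k$ and $t_k$. Any rival $(W',\rho',\beta_1',\gamma_1')$ for the first covariate then fits covariate $k$ with

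$$\beta_k'=s_k+t_k\beta_1',\qquad\gamma_k'=t_k\gamma_1'-s_k\rho'.$$

## 3 Implementation

Given $\bar\Pi_0$, formula (3) reduces the search for a network to a search over two scalars. Under the conditions of Theorem 3(i), exactly one regular pair $(\rho,\gamma)$ gives a matrix satisfying (S1).

Theorem 2 also affects the interpretation of penalized estimates. Once time effects are removed, the population moment conditions hold on the whole identified set. The choice of a point in that set is therefore made by the penalty and the constraints. On non-negative, row-normalized matrices, the penalty $\sum_{ij}|W_{ij}|$ always equals $N$. Along the path (4), the squared Frobenius norm is

$$\|W_\tau\|^2=\|K\|^2+(1-\tau)^2\|W_0-K\|^2.$$

An unweighted elastic net penalty thus favors $W_\tau$ over $W_0$ whenever $W_0\neq K$. The algorithm of DRS also has screening and adaptive steps, and its first stage does not normalize rows. We make no claim about its numerical output.

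The tax competition application of DRS has $N=48$ states and year effects. For non-negative networks satisfying (S2), Theorem 3 guarantees identification if it is known that no state directly influences more than six others. A bound of seven gives no such guarantee.

## 4 Discussion

Without common shocks, the assumptions of DRS leave at most $N-2$ candidate structures. With common shocks they leave a two-dimensional family, and sparsity becomes an identifying assumption that should be reported as such.

Our threshold concerns the worst case, and a particular network may be identified below it. The negative results rely on the errors having unrestricted covariance and, where common shocks are present, on those shocks being free to depend on the covariates. We have not studied rates of estimation, or the exact threshold when the degree bound applies to rows instead of columns.

## A Proofs

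We write $e_j$ for the $j$th unit vector. Two lemmas are used repeatedly.

**Lemma 1.** *Let $\theta\ne\theta'$ in $\Theta$ be equivalent under common shocks. Suppose that $\Pi(\theta)=\Pi(\theta')$, or that $W_{ij}=W'_{ij}=0$ for some $i\ne j$. Then there are scalars $\mu,\mu',c$ and a vector $a$ such that*

$$WW'=\mu'W+\mu W'+cI+\iota a^\top,\tag{5}$$

$$\mu\rho+\mu'\rho'+c\rho\rho'=1,\tag{6}$$

$$\textstyle\sum_ja_j=1-\mu-\mu'-c.\tag{7}$$

*The number $h=-(c+\mu\mu')$ is non-zero and has the sign of $\kappa\kappa'$. If $\Pi(\theta)=\Pi(\theta')$, then $a=0$. Whenever $a=0$,*

$$W'=\mu'I+h(\mu I-W)^{-1}.\tag{8}$$

*Interchanging $\theta$ and $\theta'$ interchanges $\mu$ and $\mu'$ and leaves $c$ unchanged.*

*Proof.* Multiply $\Pi(\theta)-\Pi(\theta')$ on the left by $I-\rho W$ and on the right by $I-\rho'W'$. With $q=\rho\gamma'-\rho'\gamma$, this gives

$$(\beta-\beta')I+(\gamma+\rho\beta')W-(\gamma'+\rho'\beta)W'+qWW'=\iota v^\top$$

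for some $v$, which is zero if the reduced forms are equal.

Suppose $q=0$. The diagonal gives $v_j=\beta-\beta'$ for all $j$. Either hypothesis then forces $\beta=\beta'$ and $v=0$, so $\kappa W=\kappa'W'$. Row sums give $\kappa=\kappa'$, and hence $W=W'$. Finally $0=q=(\rho-\rho')\kappa$, so $\theta=\theta'$, a contradiction.

Hence $q\neq0$, and (5) holds with

$$\mu=\frac{\gamma'+\rho'\beta}{q},\qquad\mu'=-\frac{\gamma+\rho\beta'}{q},\qquad c=\frac{\beta'-\beta}{q},\qquad a=\frac vq.$$

Substitution gives (6), the identity $h=\kappa\kappa'/q^2$ and the symmetry claim. Row sums in (5) give (7). If $a=0$, then (5) reads $(\mu I-W)(W'-\mu'I)=hI$, which is (8). ∎

**Lemma 2.** *In Lemma 1, suppose that $W,W'\ge0$, $\mu'<0$ and $a_j=0$. Then $W'_{ij}>0$ for every $i\neq j$ that $j$ reaches in $W$.*

*Proof.* Column $j$ of (5) is

$$W(W'e_j+|\mu'|e_j)=\mu W'e_j+ce_j.$$

The vector in parentheses is non-negative, with support $F=\{j\}\cup\{k:W'_{kj}>0\}$. The right side vanishes outside $F$. So $W_{ik}=0$ whenever $k\in F$ and $i\notin F$, and no chain of links from $j$ leaves $F$. ∎

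### Theorem 1

*Proof of (i).* Apply Lemma 1 to $\theta=\theta_0$ and a rival $\theta'$ with the same reduced form. Write $R(z)=(zI-W)^{-1}$. By (8) and (A1), $R(\mu)$ has a constant diagonal, say $r$, and $W'=h(R(\mu)-rI)$.

The row sums of $W'$ determine $h$. Thus, given $\theta_0$, the number $\mu$ determines $W'$, $\mu'=-hr$ and $c=-h-\mu\mu'$. By (6),

$$\rho'(\mu'+c\rho)=1-\mu\rho.$$

If $\mu'+c\rho$ were zero, so would be $1-\mu\rho$. This is impossible, because $\mu(\mu'+c\rho)+c(1-\mu\rho)=-h\ne0$. So $\rho'$ is determined, and $\beta'I+\gamma'W'=(I-\rho'W')\Pi_0$ determines $\beta'$ and $\gamma'$. Distinct rivals therefore have distinct values of $\mu$.

Choose $k,l$ with $(W^2)_{kk}\ne(W^2)_{ll}$. As $z\to\infty$,

$$R_{kk}(z)-R_{ll}(z)=\{(W^2)_{kk}-(W^2)_{ll}\}z^{-3}+O(z^{-4}).$$

By Cramer's rule, the product of this difference with $\det(zI-W)$ is a polynomial, and its degree is exactly $N-3$. It vanishes at each $\mu$, so there are at most $N-3$ rivals. ∎

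*Proof of (ii).* Put $n=N-1$ and $m=N-2$. We construct a network whose resolvent has a constant diagonal at $N-3$ points.

**Step 1: the network.** Choose distinct $u_1,\dots,u_{m-1}\in(1-\rho_0,1)$. For small $\eta\ne0$, define

$$Q(u)=(1-u)\prod_{l=1}^{m-1}\Big(1-\frac u{u_l}\Big)=\sum_{k=0}^mQ_ku^k,\qquad P(u)=\sum_{k=0}^m\frac{\eta Q_k}{\eta-k}u^k,\qquad\omega=\frac{1+\eta}{n-\eta}.$$

With dots denoting derivatives, we have $u\dot P-\eta P=-\eta Q$.

Choose the sign of $\eta$ so that $P$ has a positive leading coefficient. As $\eta\to0$, the polynomial $P(|\eta|^{-1/m}v)$ converges coefficientwise to $1+|Q_m|v^m/m$. So for small $\eta$, $P$ has $m$ simple roots, which tend to infinity. None is real if $m$ is even, and exactly one is real if $m$ is odd.

Change variables by $u=(z-1)/(z+\omega)$, so that $z=(1+\omega u)/(1-u)$. The roots of $P$ correspond to the roots $\lambda_1,\dots,\lambda_{n-1}$ of the monic polynomial

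$$G(z)=(z+\omega)^mP(u)/P(1).$$

These tend to $-1/n$. By the count of real roots, they can be labeled so that $\lambda_{n-k}$ is the complex conjugate of $\lambda_k$.

Let $C$ be the $n\times n$ circulant matrix whose eigenvalues on the Fourier vectors are $1-\omega,\lambda_1,\dots,\lambda_{n-1}$. It is real and has row sums $1-\omega$. It tends to $(\iota\iota^\top-I)/n$, so its off-diagonal entries are positive for small $\eta$. Fix such an $\eta$, index individuals by $0,\dots,n$, and set

$$W_0=\begin{pmatrix}0&\iota^\top/n\\ \omega\iota&C\end{pmatrix}.$$

**Step 2: its resolvent.** Let $R(z)=(zI-W_0)^{-1}$ and $\Delta=(z-1)(z+\omega)$. On vectors that are constant over $1,\dots,n$, the matrix $W_0$ acts as $\left(\begin{smallmatrix}0&1\\ \omega&1-\omega\end{smallmatrix}\right)$. Its remaining eigenvalues are the $\lambda_k$. By cyclic symmetry, $R_{ii}$ is the same for all $i\ge1$. Hence

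$$R_{00}=\frac{z-1+\omega}{\Delta},\qquad nR_{ii}=\operatorname{tr}R-R_{00}=\frac z\Delta+\frac{\dot G}{G}.$$

The definitions of $\omega$ and $G$ give

$$\frac{z-n(z-1+\omega)}{\Delta}=-\frac m{z+\omega}-\frac{\eta(1+\omega)}{\Delta},\qquad\frac{\dot G}{G}=\frac m{z+\omega}+\frac{(1+\omega)u\dot P(u)}{\Delta P(u)}.$$

Adding these yields

$$n\{R_{ii}(z)-R_{00}(z)\}=-\frac{\eta(1+\omega)Q(u)}{\Delta P(u)}.\tag{9}$$

Since $Q$ has a simple zero at $u=1$, the right side has exact order $z^{-3}$ as $z\to\infty$. Comparing with $R(z)=\sum_{r\ge0}W_0^rz^{-r-1}$ shows that $W_0$ satisfies (A1) and (A5). In particular, $W_0$ is a stochastic matrix. By (9), $R_{ii}-R_{00}$ has a simple zero at each of the $N-3$ points

$$z_l=\frac{1+\omega u_l}{1-u_l}>\frac1{\rho_0}.$$

**Step 3: the rivals.** The matrix $R(z_l)$ has positive entries and a constant diagonal $r_l$. Put

$$f_l(\lambda)=h_l\Big(\frac1{z_l-\lambda}-r_l\Big),\qquad W_l=f_l(W_0),$$

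where $h_l>0$ is chosen so that $f_l(1)=1$. Then $W_l$ has a zero diagonal, positive off-diagonal entries and unit row sums. Since $f_l$ increases on $[1,z_l)$, the number $\rho_l=1/f_l(1/\rho_0)$ lies in $(0,1)$.

Let $\phi(\lambda)=(\beta_0+\gamma_0\lambda)/(1-\rho_0\lambda)$, whose derivative has the sign of $\kappa_0$. The linear fractional map $\phi\circ f_l^{-1}$ has its pole at $1/\rho_l$. It therefore equals $(\beta_l+\gamma_l\lambda)/(1-\rho_l\lambda)$ for some $\beta_l,\gamma_l$, and $\kappa_l$ has the sign of $\kappa_0$. The structure $(W_l,\rho_l,\beta_l,\gamma_l)$ has reduced form $\phi(W_0)=\Pi_0$.

Next, $(W_l^2)_{ii}=-h_l^2\{\dot R_{ii}(z_l)+r_l^2\}$. This varies with $i$ because the zero of (9) at $z_l$ is simple, so (A5) holds.

Finally, suppose two of $W_0,\dots,W_{N-3}$ coincide. Then two different linear fractional maps agree at $W_0$. Clearing denominators gives a non-trivial linear relation among $I$, $W_0$ and $W_0^2$, which (A1) and (A5) exclude. Part (i) shows that there are no further structures. ∎

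### Theorem 2

*Proof.* If $X$ has constant row sums, then $(I-H)XH=0$. So $X\mapsto\bar X$ preserves sums and products, and $\operatorname{tr}X$ equals $\operatorname{tr}\bar X$ plus the row sum. Also, $\bar X=0$ exactly when $X=\iota v^\top$ for some $v$. Hence a matrix $W$ satisfying (A1) and (A4′) is determined by $\bar W$, and $\operatorname{tr}\bar W=-1$.

(i) A structure $\theta\in\Theta$ is equivalent to $\theta_0$ under common shocks if and only if $(I-\rho\bar W)\bar\Pi_0=\beta I+\gamma\bar W$. This can be written as

$$\bar WD=\bar\Pi_0-\beta I.\tag{10}$$

Equation (10) implies $(I-\rho\bar W)D=\kappa I$. So $D$ is invertible, and

$$\kappa\operatorname{tr}D^{-1}=N-1+\rho>0.\tag{11}$$

The pair $(\rho,\gamma)$ is therefore regular. The condition $\operatorname{tr}\bar W=-1$ gives $\beta$ as in (3), and the zero diagonal gives $W$.

Conversely, for a regular pair, the matrix $W$ in (3) has a zero diagonal, has row sums $-\operatorname{tr}X=1$, and satisfies (10). Then (11) holds and gives (A3). Only (A2) remains to be checked. Regularity and (A2) are open conditions, the map $\theta(\cdot,\cdot)$ is continuous, and $\theta(\rho_0,\gamma_0)=\theta_0$. This proves (i).

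(ii) As $|\gamma|\to\infty$, we have $\gamma D^{-1}\to I$ uniformly in $|\rho|<1$. So the pair is eventually regular, and, again uniformly,

$$\frac\beta\gamma\to\frac1{N-1},\qquad X\to-\frac{I-H}{N-1},\qquad W\to K.$$

The off-diagonal weights are thus eventually positive, and (A2) then follows from $|\rho|<1$. Equation (11) gives the sign of $\kappa$.

If $\theta_0$ satisfies (A5), some difference $(W^2)_{kk}-(W^2)_{ll}$ is a rational function of $(\rho,\gamma)$ that is non-zero at $(\rho_0,\gamma_0)$. Its numerator vanishes identically in $\gamma$ for only finitely many $\rho$. For any other $\rho$, it has finitely many zeros.

(iii) If $W_0=K$, the nearby structures in (i) are non-negative. Otherwise, use (4) with small $\tau>0$, and set

$$\sigma=1-\tau-\frac{\rho_0\tau}{N-1},\qquad(\rho_\tau,\beta_\tau,\gamma_\tau)=\frac1\sigma\Big(\rho_0,\ (1-\tau)\beta_0+\frac{\tau\gamma_0}{N-1},\ \gamma_0\Big).$$

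Since $\bar K=-I/(N-1)$, substitution shows that $\bar\Pi$ is unchanged. These structures are non-negative, lie in $\Theta$, differ from $\theta_0$ and converge to it. ∎

### Theorem 3

*Proof of (i).* Suppose that two distinct structures satisfy (S1) and are equivalent under common shocks, and that at least one satisfies (S2). We have $N\ge d^2+d+1>4d$. Each column of $W+W'$ therefore has an off-diagonal zero, and Lemma 1 applies.

Label the structures so that $\mu\ge\mu'$. Evaluating (5) at the common zeros gives $a\ge0$. The diagonal of (5) gives

$$c+a_j=(WW')_{jj}\ge0.\tag{12}$$

**Case 1: $\mu'\ge0$.** If $a_j>0$, then by (5) column $j$ of $WW'$ has at least $N-1$ positive entries. But it has at most $d^2$. So $a=0$. By (7) and (12), the numbers $\mu,\mu',c$ are non-negative and sum to one. This contradicts (6), since $|\rho|,|\rho'|<1$.

**Case 2: $\mu<0$.** Let $s=\sum_ja_j$. By (5), $|\mu'|W_{ij}\le a_j$ and $|\mu|W'_{ij}\le a_j$. Summing over the links of each network gives $N|\mu'|\le ds$ and $N|\mu|\le ds$. In particular, $s>0$. By (12), $-Nc\le s$. Combining (6) and (7),

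$$s=|\mu|(1-\rho)+|\mu'|(1-\rho')-c(1-\rho\rho')\le\frac sN\{d(2-\rho-\rho')+1-\rho\rho'\}.$$

The expression in braces equals

$$4d-(d-1)(2+\rho+\rho')-(1+\rho)(1+\rho')<4d.$$

So $N<4d$, a contradiction.

**Case 3: $\mu\ge0>\mu'$.** Suppose first that $a=0$. By Lemma 2 and (S1), nobody reaches more than $d$ others in $W$. By (8) and the Cayley–Hamilton theorem, $W'$ is a polynomial in $W$. So each link of $W'$ is a chain of links in $W$, and nobody reaches more than $d$ others in $W'$ either. This contradicts (S2).

Hence $a_j>0$ for some $j$. Let $A$ and $B$ be the zero–one matrices marking the links of $W$ and $W'$. For $i\ne j$, (5) reads

$$(WW')_{ij}+|\mu'|W_{ij}=a_j+\mu W'_{ij}>0.\tag{13}$$

Column $j$ of $A(I+B)$ thus has $N-1$ positive integer entries off the diagonal, while its sum is at most $d(d+1)$. This is already a contradiction unless $N=d^2+d+1$. We exclude that value in three steps.

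*The pattern of links.* Column $j$ of $A(I+B)$ must equal $\iota-e_j$. By (12), $c=-a_j<0$. Then (12) gives $a_l>0$ for all $l$, so the same argument applies to every column. Thus all $a_l$ equal $a^*\equiv-c$, all column sums of $A$ and $B$ equal $d$, and

$$A(I+B)=J-I.\tag{14}$$

In particular, $A$ is invertible, and

$$(I+B)A=A^{-1}(J-I)A=(dA^{-1}\iota)\iota^\top-I.$$

The left side is non-negative and has trace zero, so its diagonal vanishes. Hence $dA^{-1}\iota=\iota$. It follows that $A\iota=d\iota$ and, by (14), $B\iota=d\iota$.

*The weights.* By (14), the left side of (13), written out as a sum, has exactly one non-zero term. Therefore

$$W_{ik}W'_{kj}=a^*+\mu W'_{ij}\qquad\text{if }A_{ik}=B_{kj}=1,\tag{15}$$

$$|\mu'|W_{ik}=a^*+\mu W'_{ik}\qquad\text{if }A_{ik}=1.\tag{16}$$

Let $m_k$ be the smallest positive entry in column $k$ of $W$. Suppose $B_{kj}=1$. Column $k$ of $A$ and column $j$ of $B$ each contain $d$ ones, and they differ in row $k$. So some $i$ has $A_{ik}=1$ and $B_{ij}=0$. Minimizing (15) over $i$ then gives $m_kW'_{kj}=a^*$. The $d$ positive entries in row $k$ of $W'$ are thus equal. Hence $W'=B/d$ and $m_k=da^*$.

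Suppose $W_{ik}>m_k$. Then the left side of (15) exceeds $a^*$ for each of the $d$ indices $j$ with $B_{kj}=1$. The left side of (16) exceeds $|\mu'|m_k\ge a^*$. So row $i$ of $B$ has at least $d+1$ ones, which is impossible. All links of $W$ therefore have weight $da^*$. Hence $W=A/d$ and $a^*=1/d^2$.

*The contradiction.* If $\mu=0$, then (16) gives $|\mu'|=1/d$. By (6), $1\le1/d+1/d^2$, which is false.

If $\mu>0$, then (15) gives $B_{ij}=0$ whenever $(AB)_{ij}=1$. By (14), $B\le A$, and so $B=A$. Thus $I+A+A^2=J$. On the invariant subspace orthogonal to $\iota$, every eigenvalue of $A$ solves $1+\lambda+\lambda^2=0$ and has real part $-1/2$. Hence

$$0=\operatorname{tr}A=d-\frac{d^2+d}2,$$

which is false for $d\ge3$. ∎

*Proof of (ii).* For each label $u\in\{0,\dots,d\}$, partition the other $d$ labels into non-empty blocks. Since $d+2\le N\le d^2+d$, we can choose these partitions to have $N$ blocks in total. The individuals are the pairs $(u,S)$, where $S$ is a block in the partition for $u$. Set

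$$(W_0)_{(u,S),(v,S')}=\frac{|S'|}{d|S|}\,\mathbf 1\{v\in S\}.$$

This matrix has a zero diagonal, unit row sums and exactly $d$ links in each column. When all blocks are singletons, it is the row-normalized Kautz digraph. Direct computation gives

$$(W_0^2)_{(u,S),(v,S')}=\frac{|S'|\,|S\setminus\{v\}|}{d^2|S|},\qquad\Big(W_0^2+\frac{W_0}d\Big)_{(u,S),(v,S')}=\frac{|S'|}{d^2}.\tag{17}$$

The last matrix is positive, so $W_0$ is irreducible and satisfies (S2). Its rows are identical, so $\bar W_0^2=-\bar W_0/d$. By (2),

$$\bar\Pi=\beta I+\frac{\kappa d}{d+\rho}\bar W_0.$$

For any $\rho\in(-1,1)$, take $\beta=\beta_0$, $\kappa=\kappa_0(d+\rho)/(d+\rho_0)$ and $\gamma=\kappa-\rho\beta$. This leaves $\bar\Pi$ unchanged.

By (17), (A5) holds unless all blocks have the same size. In particular, it holds when $N=d^2+d-1$. ∎

*Proof of (iii).* Put $m=d-1$, so that $N=m^2+m$. Let $W_*$ be the preceding network with $m$ in place of $d$ and singleton blocks. Write $uv$ for the individual $(u,\{v\})$, and set

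$$Z=(e_{01}-e_{02})(e_{10}-e_{20})^\top,\qquad W_\xi=W_*-\xi Z,\qquad0<\xi\le1/m.$$

The matrix $W_\xi$ is non-negative, with a zero diagonal, unit row sums and at most $m+1=d$ links per column. Two of its links disappear when $\xi=1/m$.

Columns $01$ and $02$ of $W_*$ are equal, as are rows $10$ and $20$. Hence $W_*Z=ZW_*=0$. Also $Z^2=0$, so $W_\xi^r=W_*^r$ for $r\ge2$. By (17), $W_\xi^3+W_\xi^2/m=J/m^2$. Thus $W_\xi$ is irreducible and satisfies (S2). By (2),

$$\bar\Pi=\beta I+\frac{\kappa m}{m+\rho}\bar W_*-\kappa\xi\bar Z.$$

Take $0<\rho<\rho'<1$, $\kappa\ne0$ and $\xi=1/m$. Then set

$$\beta'=\beta,\qquad\kappa'=\kappa\,\frac{m+\rho'}{m+\rho},\qquad\xi'=\xi\,\frac{m+\rho}{m+\rho'}<\frac1m.$$

The two structures have the same $\bar\Pi$ and different sets of links. ∎

### Theorem 4

*Proof.* Suppose that both products have a zero entry. A zero of the first at $(i,j)$ means that $i\neq j$ and $W_{ij}=W'_{ij}=(WW')_{ij}=0$. Lemma 1 then applies, and (5) gives $a_j=0$ and $c=(WW')_{jj}\ge0$.

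Individual $j$ reaches $i$ in $W$, but $W'_{ij}=0$. Lemma 2 therefore gives $\mu'\ge0$. Interchanging the structures and using the second product gives $\mu\ge0$.

Thus $h=-(c+\mu\mu')\le0$, and so $\kappa\kappa'<0$. By hypothesis, every column of $W+W'$ then has an off-diagonal zero, which gives $a\ge0$. By (7), the non-negative numbers $\mu,\mu',c$ sum to at most one. This contradicts (6). ∎

### Corollary 1

*Proof.* Let $A$ and $B$ mark the links of $W_0$ and of the rival network, and let $L$ be the number of ones in $B$. By Theorem 4, one of $(I+A)(I+B)$ and $(I+B)(I+A)$ has all entries at least one. The row and column sums of $I+A$ are at most $d+1$, so the entries of either product sum to at most $(d+1)(N+L)$. Hence $N^2\le(d+1)(N+L)$. If $N>(d+1)^2$, then $L>Nd$, whereas $W_0$ has at most $Nd$ links. ∎
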